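# The Critical Window of the Compactness Parameter in Sequential Monte Carlo Redistricting

Claude

*Autonomous unpublished manuscript*

## Abstract

Redistricting samplers control compactness by raising the spanning tree count of a plan to a power $\rho$. O'Sullivan, Imai, and McCartan (2026) leave open how far $\rho$ can move from 1 before their generalized Sequential Monte Carlo (gSMC) algorithm becomes impractical. We answer this question for grids with $V$ units, a fixed aspect ratio, a fixed number of districts and seats, and $0\le\rho\le2$. Up to factors polynomial in $V$, the number of spanning trees needed is $\exp\{\Theta(V(1-\rho)^{8/5})\}$ below 1 and $\exp\{\Theta(V^{1/2}(\rho-1)^{4/5})\}$ above 1. The range of polynomial cost therefore has width $V^{-5/8}$, up to logarithmic factors that differ on the two sides. The upper bounds are attained by gSMC. The lower bounds hold for every sampler that draws its boundaries by cutting uniform spanning trees, whatever its weights, provided that each plan undergoes a bounded number of accepted merge–split moves. We remove this proviso for two districts, and for any fixed number of districts when $\rho>1$ and the grid is sufficiently elongated. The proofs use a new tail bound, with optimal exponent $8/3$, for the length of planar loop-erased random walk.

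***Keywords*** redistricting simulation • Sequential Monte Carlo • compactness • lower bounds • loop-erased random walk

## 1 Introduction

Ensembles of districting plans are often drawn from a distribution that weights each plan by the product of its districts' spanning tree counts, raised to a power $\rho$ (McCartan and Imai, 2023; Autry et al., 2023). This exponent lets an analyst make the ensemble more or less compact. The samplers, however, produce boundaries by cutting uniform spanning trees, an operation suited to $\rho=1$. Any other value must be reached by reweighting or rejecting these boundaries.

O'Sullivan, Imai, and McCartan (2026) introduce the generalized Sequential Monte Carlo (gSMC) algorithm. It adds new splitting schedules and sampling spaces, minimum-variance weights, and merge–split Markov chain Monte Carlo (MCMC) moves, and it converges for every $\rho$ as the number of particles grows. The authors leave open which values of $\rho$ are computationally feasible, and offer $[0.7,1.3]$ as a rough guide. Their experiments show two further patterns: the usable range tends to shrink as the map grows, and it tends to extend further above 1 than below.

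In this paper, we determine the cost of moving $\rho$ on grid maps with a fixed number of districts, and show that both patterns are forced there. First, we prove a lower bound for all samplers that build plans by cutting uniform spanning trees. If the map has $V$ units and each plan is built with boundedly many cuts, the logarithm of the number of trees drawn must be at least of order

$$
V(1-\rho)^{8/5}\quad(0\le\rho<1),\qquad\qquad V^{1/2}(\rho-1)^{4/5}\quad(1<\rho\le2),
$$

up to an additive $O(\log V)$. No choice of weights, intermediate targets, splitting schedule, or sampling space avoids this cost.

Second, we show that gSMC matches the bound up to a constant factor in the exponent. Polynomially many trees suffice exactly when $\rho$ lies within order $V^{-5/8}(\log V)^{5/8}$ below 1 or order $V^{-5/8}(\log V)^{5/4}$ above 1.

Third, we determine the order of the number of cut edges in a typical plan outside this window. We also bound the number of cut edges that a sampler can produce regardless of its target, so the obstruction applies to other ways of enforcing compactness.

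Finally, we prove that a branch of the planar uniform spanning tree visits more than $\lambda|A|^{5/8}$ points of a finite set $A$ with probability at most $C\exp(-c\lambda^{8/3})$. This estimate is the source of the exponent $8/5$.

Earlier analyses of these samplers mostly concern $\rho=1$. Cannon, Pegden, and Tucker-Foltz (2024) give a polynomial-time sampler on grids, and Charikar et al. (2022) prove slow mixing on specially shaped maps. Procaccia and Tucker-Foltz (2022) and Tapp (2021) relate the weight of a single plan to its boundary length, which does not by itself determine the length of a typical plan. For plans weighted directly by their cut edges, Najt, DeFord, and Solomon (2019) prove hardness results and connect the model to the phase transition of self-avoiding walk (Duminil-Copin, Kozma, and Yadin, 2014).

Our proofs build on the growth exponent $5/4$ of loop-erased random walk (Kenyon, 2000; Lawler, 2014). Barlow and Masson (2010) prove an upper tail bound of the form $e^{-c\lambda}$ for its length. Barlow, Croydon, and Kumagai (2021) find the sharp lower tail $e^{-\Theta(\lambda^4)}$ and construct atypical branches by forcing them through tubes. Cai et al. (2026) study a different near-critical reweighting, by the duration of the unerased walk, and obtain exponential moments of all orders for rescaled box counts. We are not aware of an earlier upper tail bound with exponent $8/3$.

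## 2 The Problem Formulation

This section specifies the maps, the target distribution, and the class of samplers to which the lower bounds apply.

### 2.1 Setup

Fix $D\ge2$ districts and $S$ seats. District sizes lie in $[d^-,d^+]$, where $d^+<2d^-$ and $Dd^-\le S\le Dd^+$. This covers single-member districts and, for example, districts of three to five seats.

Fix also an integer aspect ratio $a\ge1$. The geographic units are the $V=an^2$ unit cells of the rectangle $[0,an]\times[0,n]$, each with population one. The map $G$ joins two cells when they share a side. We take $n\ge a$ to be a sufficiently large multiple of $2S$.

A *region* is a connected induced subgraph of $G$. A *plan* $\xi=\{(G_i,s_i)\}_{i=1}^D$ is a partition into $D$ regions, called districts, with sizes $s_i\in[d^-,d^+]$ summing to $S$. It is *balanced* if each $G_i$ has between $s_iP^-$ and $s_iP^+$ cells. We assume only that

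$$
V/(2S)\le P^-\le V/S\le P^+,
$$

so exact balance is allowed. Let $\Omega$ be the set of balanced plans.

The *boundary* $\Gamma(\xi)$ is the set of sides shared by cells of different districts. It is a subgraph of $\mathbb Z^2$, and its size $\ell(\xi)$ is the number of cut edges. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $S$ and $a$.

### 2.2 Target Distribution

Let $\tau(H)$ be the number of spanning trees of $H$. For $0\le\rho\le2$, the target on $\Omega$ is

$$
\pi_\rho(\xi)=\frac{\mu(\xi)^\rho}{Z(\rho)},\qquad \mu(\xi)=\frac{\prod_i\tau(G_i)}{\tau(G)},\qquad Z(\rho)=\sum_{\xi\in\Omega}\mu(\xi)^\rho .
$$

This is the gSMC target when contiguity and balance are the only constraints. We write $\varepsilon=|\rho-1|$ and

$$
\kappa=\begin{cases}n^2\varepsilon^{8/5},&\rho\le1,\\ n\,\varepsilon^{4/5},&\rho>1.\end{cases}
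$$

### 2.3 Tree-Splitting Samplers

**Definition 2.1 (Tree-Splitting Sampler).** A *$(T,m)$-sampler* is a randomized algorithm that draws at most $T\ge1$ spanning trees. Each is uniform on a region that the algorithm may choose using everything it has seen so far. The algorithm then reports failure or returns a plan in $\Omega$.

A returned plan must have a *history* with at most $m$ splits. A history is a sequence of partitions into at most $D$ regions, leading from $\{G\}$ to the plan, in which each step does one of the following:

- it merges two adjacent regions;
- it splits a region $H$ by deleting one edge from a spanning tree of $H$ that is contained in one of the drawn trees.

The *error* of the sampler is the total variation distance between the law of its output and the target.

No limit is placed on other computation. When stopped after $T$ draws, gSMC is a $(T,D-1)$-sampler in each of its three sampling spaces, for any schedule, weights, and intermediate targets. Each accepted merge–split move along the ancestry of the returned plan adds one to $m$, whereas rejected moves count only toward $T$. O'Sullivan et al. suggest an expected $D/3$ accepted moves per stage, a number that does not grow with $V$. Their hierarchical sampler uses a different distribution on trees and is not covered.

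## 3 The Main Results

We first describe the plans that the target favors and the plans that a sampler can produce. Comparing the two gives the lower bound. All proofs are in Appendix A.

### 3.1 Boundary Length under the Target

**Theorem 3.1 (Typical Boundary Length).** *If $0\le\rho\le2$ and $\kappa\ge C\log V$, then*

$$
\pi_\rho\big(c\kappa/\varepsilon\le\ell\le C\kappa/\varepsilon\big)\ge1-e^{-c\kappa}.
$$

*Thus a typical plan has order $V(1-\rho)^{3/5}$ cut edges when $\rho<1$, and order $V^{1/2}(\rho-1)^{-1/5}$ when $\rho>1$.*

The intuition is as follows. A piece of boundary of diameter $b$ normally has about $b^{5/4}$ edges, so changing $\rho$ by $\varepsilon$ begins to matter at the scale $b=\varepsilon^{-4/5}$. Above 1, the boundary is pulled taut, at a constant cost in each of $n/b$ boxes. Below 1, it spreads over the map, at a constant cost in each of $(n/b)^2$ boxes. These two counts are the two values of $\kappa$.

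### 3.2 The Lower Bound

**Theorem 3.2 (Range of a Tree-Splitting Sampler).** *With probability at least $1-V^{-2}$, a $(T,m)$-sampler either reports failure or returns a plan with*

$$
c\,\{m\log(VT)\}^{-1/4}\,V^{5/8}\ \le\ \ell\ \le\ C\,m\,\{\log(VT)\}^{3/8}\,V^{5/8}.
$$

**Theorem 3.3 (Lower Bound on the Number of Trees).** *Every $(T,m)$-sampler for $\pi_\rho$ with error at most $1-1/V$ satisfies*

$$
\log T\ \ge\ \begin{cases}c\kappa/m^{8/3}-C\log V,&0\le\rho<1,\\ c\kappa/m-C\log V,&1<\rho\le2.\end{cases}
$$

With a smaller budget, the output is nearly singular to the target. Pooling independent runs does not help, because the pooled procedure is itself a tree-splitting sampler.

### 3.3 Optimality of gSMC

Consider gSMC in graph space, with its optimal weights and no MCMC moves. The schedule is district-only or, for single-member districts, any-valid. Each multidistrict is selected with probability at least $1/S$. The splitting parameter $\mathcal K_r$ is any valid upper bound on the number of balanced tree cuts that does not exceed $SV$. The output is one final particle, drawn in proportion to its weight.

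**Theorem 3.4 (Matching Upper Bound).** *For every $0\le\rho\le2$ and a suitable number of particles, this algorithm has error at most $1/V$ when stopped after $V^Ce^{C\kappa}$ tree draws.*

Theorems 3.3 and 3.4 show that, for bounded $m$, the cost is polynomial exactly when $\kappa=O(\log V)$.

**Corollary 3.5 (The Critical Window).** *Fix $m\ge D-1$, and let $\rho\in[0,2]$ depend on $V$. There are $(T,m)$-samplers for $\pi_\rho$ with error at most $1/2$ and $T$ polynomial in $V$ if and only if, for some constant $K$,*

$$
-K\,\frac{(\log V)^{5/8}}{V^{5/8}}\ \le\ \rho-1\ \le\ K\,\frac{(\log V)^{5/4}}{V^{5/8}} .
$$

## 4 Extensions

We extend the lower bound to other targets and, in two settings, to unlimited MCMC moves. We then state the underlying estimate for spanning trees.

### 4.1 Other Compactness Constraints

An analyst may keep $\rho=1$ and instead add a compactness penalty to the score function. Theorem 3.2 does not refer to the target, so it immediately gives the following.

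**Corollary 4.1 (Arbitrary Targets).** *Suppose a $(T,m)$-sampler has error at most $1/4$ for some distribution $\pi$ on $\Omega$, and let $\lambda\ge1$.*

1. *If $\pi(\ell\le V^{5/8}/\lambda)\ge1/2$, then $\log(VT)\ge c\lambda^4/m$.*
2. *If $\pi(\ell\ge\lambda V^{5/8})\ge1/2$, then $\log(VT)\ge c(\lambda/m)^{8/3}$.*

### 4.2 Unlimited MCMC Moves

The dependence on $m$ in Theorem 3.3 allows for a boundary that is assembled from many separate cuts. In two settings this gives no advantage.

**Theorem 4.2 (Lower Bound for Any Number of Moves).** *Suppose that either*

1. *$D=2$ and $0\le\rho\le2$; or*
2. *$1<\rho\le2$ and $a\ge a_0$, where $a_0$ depends only on $S$.*

*Then, for every $m$, every $(T,m)$-sampler for $\pi_\rho$ with error at most $1-1/V$ satisfies $\log T\ge c\kappa-C\log V$.*

### 4.3 The Length of Loop-Erased Random Walk

Let $\mathcal U$ be the uniform spanning tree of $\mathbb Z^2$, and let $\gamma(x,y)$ be its path from $x$ to $y$. The path $\gamma(x,\infty)$ is the infinite loop-erased random walk from $x$.

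**Theorem 4.3 (Upper Tail of a Branch).** *There is an absolute constant $C$ such that, for all $x\in\mathbb Z^2$, $y\in\mathbb Z^2\cup\{\infty\}$, finite $A\subset\mathbb Z^2$, and integers $k\ge1$,*

$$
\mathbb P\big(|\gamma(x,y)\cap A|>Ck^{3/8}|A|^{5/8}\big)\le e^{-k}.
$$

The winding tubes in the proof of Proposition A.7 show that the exponent $3/8$ cannot be lowered.

## 5 Conclusion

On grids with a fixed number of districts, gSMC is optimal in its dependence on $\rho$ among tree-splitting samplers with bounded histories, up to constants in the exponent and polynomial factors. The range of polynomial cost shrinks as the map is refined, and it is wider above 1 than below. This agrees qualitatively with the experiments of O'Sullivan et al., although those use real maps and hierarchical trees, and our constants are not numerical.

Several questions remain. We do not know whether unlimited merge–split moves can substantially widen the window outside the settings of Theorem 4.2, and we have not tracked the dependence on the number of districts. Our bounds also do not apply to algorithms that edit boundaries locally, which makes such moves a natural addition to gSMC when $\rho\ne1$.

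## A Proofs

### A.1 Notation and Known Results

Distances $|x-y|$ are in the maximum norm, and $|\gamma|$ is the number of edges of a path $\gamma$. Each edge $e$ of $G$ crosses one cell side $e^*$, which is an edge of $\mathbb Z^2$. For a spanning tree $U$ of a region $H$, put

$$
U^*=\{e^*:e\in E(H)\setminus U\}.
$$

This subgraph of $\mathbb Z^2$ is a forest, since a cycle would disconnect $U$. Because $n\ge a$, we have $V\le n^3$.

We use the following facts. For the first two, see Feder and Mihail (1992), Wilson (1996), and Lyons and Peres (2016, Chapters 4 and 10).

**(F1)** The tree $\mathcal U$ is generated by Wilson's algorithm, has one end almost surely, and contains each edge with probability $1/2$. Increasing events $E_i$ that depend on pairwise disjoint finite edge sets satisfy $\mathbb P(\bigcap_i E_i)\le\prod_i\mathbb P(E_i)$.

**(F2)** A uniform spanning tree $U$ of any region can be coupled with $\mathcal U$ so that $U^*\subset\mathcal U$. Indeed, $U$ stochastically dominates the restriction of the uniform spanning tree of the infinite cell lattice, and the dual of that tree has the law of $\mathcal U$.

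**(F3)** Let $W\subset\mathbb Z^2$ be connected, with every component of its complement infinite and every point of $W$ within distance $r$ of the complement. The loop erasure of a simple random walk run until it exits $W$ has length $L$ with $\mathbb EL^2\le Cr^{5/2}$. This follows from Barlow and Masson (2010, Theorem 1.1), since the mean length in a ball of radius $r$ has order $r^{5/4}$ (Lawler, 2014; see Barlow, Croydon, and Kumagai, 2021, equation (1.1)).

**(F4)** For $\lambda\ge1$,

$$
\mathbb P\big(|\gamma(x,y)|<|x-y|^{5/4}/\lambda\big)\le Ce^{-c\lambda^4}.
$$

Moreover, for each $p>0$ there is $\lambda$ such that the following holds for every integer $b\ge1$ with probability at least $1-p$: all $x,y\in[-3b,3b]^2$ with $|x-y|\ge b$ satisfy $|\gamma(x,y)|\ge b^{5/4}/\lambda$. See Barlow, Croydon, and Kumagai (2021, Theorem 1.6(a) and Lemma 2.4).

**(F5)** Two standard estimates hold for simple random walk.

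- A walk started within distance $r\ge1$ of an infinite connected set hits it before traveling distance $4r$ with probability at least $c$.
- Consider a chain of $q+1$ boxes from a tiling by $b\times b$ boxes, with consecutive boxes adjacent along a side and $q\ge1$. A walk started in the first box reaches the last before leaving their union with probability at least $b^{-C}e^{-Cq}$. It reaches the middle of the first box in $O(\log b)$ doubling steps and then moves from middle to middle, each step succeeding with probability at least $c$.

### A.2 Paths in the Uniform Spanning Tree

All constants in this subsection are absolute. Say that $z$ has *two $r$-arms* if $\mathcal U$ contains two paths from $z$ to distance $r$ that meet only at $z$. This is an increasing event that depends on the box of radius $r$ around $z$. For $r=0$ it holds by convention.

**Lemma A.1 (Two-Arm Bound).** *A given point has two $r$-arms with probability at most $C(r+1)^{-3/4}$.*

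*Proof.* We build the tree along successively finer nets, as in Schramm (2000) and Barlow and Masson (2011). Let $r\ge1$, $N_j=2^j\mathbb Z^2$, and $\mathcal U_j=\bigcup_{x\in N_j}\gamma(x,\infty)$. Then $\mathcal U=\mathcal U_0\supset\mathcal U_1\supset\cdots$. For $x\in N_j$, let $\beta_j(x)$ be $\gamma(x,\infty)$ stopped on reaching $\mathcal U_{j+1}$. Every vertex of $\mathcal U_j\setminus\mathcal U_{j+1}$ is a nonterminal vertex of some $\beta_j(x)$.

By Wilson's algorithm, given $\mathcal U_{j+1}$, the path $\beta_j(x)$ is a loop-erased walk from $x$ to $\mathcal U_{j+1}$. This set is connected, infinite, and within distance $2^j$ of every point. Hence (F3) and repeated use of (F5) give

$$
\mathbb E|\beta_j(x)|^2\le C2^{5j/2},\qquad \mathbb P(\operatorname{diam}\beta_j(x)>t)\le Ce^{-ct/2^j}. \tag{1}
$$

Let $I=\lfloor\log_2r\rfloor$ and $t_i=\frac14\sqrt{r2^i}$, so that $\sum_{i<I}t_i<r$. For $j<I$, let $F_j(x)$ be the event that some $\beta_i(u)$ with $i\le j$ comes within distance $3r$ of $x$ and has diameter greater than $t_i$. If $|u-x|>4r$, such a path must have diameter at least $|u-x|/4$. Summing (1) over $u$ therefore gives

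$$
\mathbb P(F_j(x))\le C\sum_{i\le j}(r/2^i)^2e^{-c\sqrt{r/2^i}}\le C(2^j/r)^2. \tag{2}
$$

We claim that, for $j<I$, the event $F_j(x)$ occurs whenever a nonterminal vertex $z$ of $\beta_j(x)$ has two $r$-arms. One arm leads away from infinity, so $z\in\gamma(y,\infty)$ for some $y$ with $|y-z|=r$. This path visits $z$ before it reaches $\mathcal U_{j+1}$.

Suppose that $F_j(x)$ fails. Then $|z-x|<r$, so $|y-x|<2r$. The path from $y$ to $\mathcal U_{j+1}$ follows parts of paths $\beta_i(u)$, at most one for each $i\le j$. By induction, each part starts within distance $r$ of $y$, hence within $3r$ of $x$, and so has diameter at most $t_i$. The whole path thus stays at distance less than $r$ from $y$, which is a contradiction.

Now take $J>I$ and choose $z$ uniformly from $[0,2^J)^2\cap\mathbb Z^2$, independently of $\mathcal U$. For $j\ge I$, let $F_j(x)$ be the sure event. For $j<J$, invariance under translations by $N_J$ gives

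$$
\mathbb P(z\in\mathcal U_j\setminus\mathcal U_{j+1},\ z\text{ has two }r\text{-arms})\le4^{-J}\sum_{x\in N_j\cap[0,2^J)^2}\mathbb E\big[|\beta_j(x)|;F_j(x)\big].
$$

By Cauchy–Schwarz, (1), and (2), this is at most $C2^{j/4}/r$ for $j<I$ and at most $C2^{-3j/4}$ for $j\ge I$. These bounds sum to at most $Cr^{-3/4}$.

Finally, $Y=\{y:0\in\gamma(y,\infty)\}$ is finite almost surely, because $\mathcal U$ has one end. Translation invariance gives $\mathbb P(z\in\mathcal U_J)\le\mathbb E\min(1,|Y|4^{-J})$, which tends to zero as $J\to\infty$. ∎

The next proof is a moment computation with nearest-neighbor distances. Similar sums arise for imaginary multiplicative chaos (Junnila, Saksman, and Webb, 2020).

*Proof of Theorem 4.3.* We may assume $k\le|A|$. Put $b=\sqrt{|A|/k}\ge1$, and let $X$ be the number of points of $A\setminus\{x,y\}$ on $\gamma(x,y)$.

Take distinct $z_1,\dots,z_k\in A\setminus\{x,y\}$. Let $\delta_i$ be the distance from $z_i$ to the nearest other point among $x,y,z_1,\dots,z_k$. Let $d_i$ be its distance to $\{x,y,z_1,\dots,z_{i-1}\}$.

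If all the $z_i$ lie on $\gamma(x,y)$, then each has two $r_i$-arms, where $r_i=\lceil\min(\delta_i,b)/2\rceil-1$. The corresponding boxes are disjoint. By (F1) and Lemma A.1,

$$
\mathbb P(z_1,\dots,z_k\in\gamma(x,y))\le C^kb^{-3k/4}\prod_i\max(1,b/\delta_i)^{3/4}. \tag{3}
$$

We next show that, for every $t>0$,

$$
\#\{i:\delta_i<t\}\le2\,\#\{i:d_i<2t\}.
$$

Suppose that $\delta_i<t$ and $d_i\ge2t$. Then some $z_j$ with $j>i$ is at distance less than $t$ from $z_i$, and so $d_j<t$. Two such points $z_i$ are at least $2t$ apart, so they give different indices $j$. This proves the inequality. Integrating it against $dt/t$ over $(0,b)$ yields

$$
\prod_i\max(1,b/\delta_i)\le\prod_i\max(1,2b/d_i)^2. \tag{4}
$$

For fixed $z_1,\dots,z_{i-1}$, we have

$$
\sum_{z_i}\max(1,2b/d_i)^{3/2}\le|A|+(k+1)\sum_{0<|v|\le2b}(2b/|v|)^{3/2}\le|A|+Ckb^2\le C|A|.
$$

Substitute (4) into (3) and sum over $z_k,\dots,z_1$ in that order. This gives

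$$
\mathbb E[X(X-1)\cdots(X-k+1)]\le\Lambda^k,\qquad\Lambda=C|A|b^{-3/4}=Ck^{3/8}|A|^{5/8}.
$$

By Markov's inequality, $\mathbb P(X\ge e\Lambda+k)\le e^{-k}$. Since $k+2\le3k^{3/8}|A|^{5/8}$, the theorem follows. ∎

**Lemma A.2 (Paths Meeting Many Boxes).** *For every $K\ge1$ there is $\delta>0$ such that, for any translate of the standard tiling by $b\times b$ boxes, any $x,y\in\mathbb Z^2$, and any integer $q\ge10$,*

$$
\mathbb P\big(\gamma(x,y)\text{ meets at least }q\text{ boxes and }|\gamma(x,y)|<\delta qb^{5/4}\big)\le e^{-Kq}.
$$

*Proof.* Choose $p$ with $32p^{1/18}\le e^{-K}$, take $\lambda$ from (F4), and set $\delta=1/(18\lambda)$. The *block* of a box is the $3\times3$ array of boxes centered on it. Call a box *bad* if its block contains a path of $\mathcal U$ with fewer than $b^{5/4}/\lambda$ edges whose endpoints are at least $b$ apart. This is an increasing event of probability at most $p$.

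On the event in the lemma, the path meets every box in some connected set of $q$ boxes that includes the box of $x$. At least $q/9$ of these boxes have pairwise disjoint blocks. Since $q\ge10$, the path leaves each of those blocks, so each box that is not bad accounts for at least $b^{5/4}/\lambda$ edges. At least $q/18$ of them must therefore be bad.

There are at most $16^q$ such connected sets, each with $2^q$ subsets. By (F1), the probability is at most $32^qp^{q/18}\le e^{-Kq}$. ∎

### A.3 Boundaries Produced by Tree Cuts

For an integer $k\ge1$, call a spanning tree $U$ of a region *$k$-regular* if every self-avoiding path $\gamma\subset U^*$, with endpoints $x$ and $y$, satisfies

$$
c_0k^{-1/4}|x-y|^{5/4}\le|\gamma|\le C_0k^{3/8}V^{5/8}. \tag{5}
$$

Here $c_0\le1\le C_0$ are absolute constants chosen for the next lemma. A subtree of a $k$-regular tree that spans a smaller region is again $k$-regular. Every tree is $k$-regular for all large $k$.

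**Lemma A.3 (Regularity in Every Region).** *A uniform spanning tree of any region fails to be $k$-regular with probability at most $32V^2e^{-k}$.*

*Proof.* Under the coupling (F2), each path in $U^*$ equals $\gamma(x,y)$ for two of the at most $4V$ lattice points of the rectangle. Apply (F4) and Theorem 4.3, with $A$ the set of these points, and take a union bound. ∎

Let $H$ be a region in a partition of $G$ into at most $D$ regions. A lattice point is *interior* to $H$ if its four surrounding cells belong to $H$. These points correspond to the unit-square faces of the plane graph $H$. We call the other bounded faces *holes*. Each hole contains a cell outside $H$, and each other region lies in a single face, so there are at most $D-1$ holes.

**Lemma A.4 (Arcs of a Cut).** *Split $H$ by deleting an edge $e$ from a spanning tree $U$. The new boundary is a union of at most $D+2$ self-avoiding paths, called arcs. One arc is $e^*$, and the others lie in $U^*$. Each inner vertex of an arc is interior to $H$ and lies on no other arc of this split.*

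*Proof.* Both parts are connected, so the edges between them form a simple cycle in the planar dual of $H$. Break this cycle at the outer face, at the holes, and at the two ends of $e^*$. There are at most $D+2$ pieces, and they pass only through interior points. No edge of the cut other than $e$ is in $U$. The pieces other than $e^*$ therefore lie in the forest $U^*$ and are self-avoiding. ∎

**Lemma A.5 (Plans with Regular Histories).** *Suppose that $\xi\in\Omega$ has a history with at most $m$ splits, all of which use $k$-regular trees. Then, with constants depending only on $S$:*

1. *every self-avoiding path in $\Gamma(\xi)$ whose endpoints are at distance $d$ has at least $c(km)^{-1/4}d^{5/4}$ edges;*
2. *$c(km)^{-1/4}n^{5/4}\le\ell(\xi)\le Cmk^{3/8}V^{5/8}$.*

*Proof.* The history creates at most $(D+2)m$ arcs, and these cover $\Gamma(\xi)$. The upper bound in part 2 follows from (5).

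For part 1, label each side in $\Gamma(\xi)$ by the arc that most recently added it. Let $v$ be a vertex of $\Gamma(\xi)$ that is not an endpoint of any arc. Consider the latest split among the labels at $v$. By Lemma A.4, $v$ was interior to the region being split, so no side at $v$ was on the boundary just before that split. All labels at $v$ therefore come from that split, and hence from a single arc.

Break the given path at the endpoints of arcs. This yields at most $2(D+2)m+1$ subpaths, each inside one arc. Their endpoint distances $d_i$ sum to at least $d$. By (5) and convexity, their total length is at least

$$
c_0k^{-1/4}\sum_id_i^{5/4}\ge c(km)^{-1/4}d^{5/4}.
$$

For the lower bound in part 2, choose a district whose complement is connected. Its boundary is a lattice path or cycle, of diameter $d$ say. If $d<n$, enclose this boundary in a rectangle of cells of $G$ with side lengths between 1 and $d$. The cells outside the rectangle are connected, and no two adjacent ones are separated by this boundary. Thus the district or its complement has at most $d^2$ cells. Both have at least $n^2/(2S)$ cells, so $d\ge n/\sqrt{2S}$ in every case. Now apply part 1. ∎

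*Proof of Theorem 3.2.* Put $k=\lceil\log(32TV^4)\rceil$. Apply Lemma A.3 to each draw, conditionally on the past. With probability at least $1-V^{-2}$, every drawn tree is $k$-regular. Lemma A.5 then gives both bounds. ∎

### A.4 The Target Distribution

The next lemma is a version of the estimate of Procaccia and Tucker-Foltz (2022). We include a proof because we need it for regions with holes.

**Lemma A.6 (Spanning Trees and Cut Edges).** *Let a region $H$ with $h$ holes be divided into regions $H_1,\dots,H_j$, with $\ell$ edges between them. Then*

$$
(4V)^{-h}4^{-\ell}\le\frac{\prod_i\tau(H_i)}{\tau(H)}\le2^{j-1-\ell}\le1.
$$

*In particular, $4^{-\ell(\xi)}\le\mu(\xi)\le\min(1,2^{D-\ell(\xi)})$.*

*Proof.* Keep $j-1$ cut edges that connect the parts, and let $F$ be the set of remaining cut edges. The ratio equals $\mathbb P(F^*\subset U^*)$ for a uniform spanning tree $U$ of $H$. The upper bound follows from (F1) and (F2).

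For the lower bound, view $F^*$ as a forest in the planar dual of $H$. Root each component, using the outer face when possible, and reveal the edges in order away from the roots. Each edge has an endpoint $f$, other than the outer face, that no earlier edge touches. Its conditional probability of lying in the dual tree is an effective resistance, and is at least $1/\deg f$. The degree is 4 unless $f$ is a hole, in which case it is at most $4V$. Each $f$ is used at most once. ∎

Say that a spanning tree of $G$ *induces* a plan if its restriction to each district is connected. A uniform tree $U$ induces $\xi$ with probability $\mu(\xi)\tau(G/\xi)$, where $G/\xi$ is the quotient multigraph. We have $1\le\tau(G/\xi)\le(2V)^{D-1}$, and a tree induces at most $S^DV^{D-1}$ plans. Writing $\mu(\mathcal A)=\sum_{\xi\in\mathcal A}\mu(\xi)$ for $\mathcal A\subset\Omega$, we obtain

$$
n^{-C}\mu(\mathcal A)\le\mathbb P(U\text{ induces a plan in }\mathcal A)\le n^C\mu(\mathcal A). \tag{6}
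$$

Let $\Omega_k$ be the set of balanced plans induced by at least one $k$-regular tree. Lemma A.5 applies to these plans with $m=D-1$. By (6) and Lemma A.3,

$$
\mu(\Omega)\le n^C,\qquad\mu(\Omega\setminus\Omega_k)\le n^Ce^{-k}. \tag{7}
$$

The constants in (6) and (7) depend only on $S$.

We now construct plans with unusually short or long boundaries. The use of tubes follows Barlow, Croydon, and Kumagai (2021). The use of symmetry to obtain exact balance follows Cannon, Pegden, and Tucker-Foltz (2024).

**Proposition A.7 (Short and Long Boundaries).** *For integers $b\ge1$, with constants depending only on $S$,*

$$
\mu(\ell\le Cnb^{1/4})\ge e^{-Cn/b}\qquad\text{if }b\le cn/\log n, \tag{8}
$$

$$
\mu(\ell\ge cn^2b^{-3/4})\ge e^{-Cn^2/b^2}\qquad\text{if }b\le cn/\sqrt{\log n}. \tag{9}
$$

*Proof.* Fix admissible district sizes $s_1,\dots,s_D$. For $1\le j<D$, put $x_j=(s_1+\dots+s_j)an/S$ and $o_j=(x_j,n/2)$.

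*Step 1: the tubes.* For $v\in\mathbb Z^2$, consider the box $o_j+(0,1)+bv+[0,b)^2$. An upper tube is a chain of these boxes that starts at $v=0$ and ends at its first box lying entirely at height $n$ or above. Let $q+1$ be the number of boxes in the chain.

- For (8), the chain goes straight up. Then $q$ has order $n/b$.
- For (9), put $h=\lfloor n/(4Sb)\rfloor$. The chain winds through the even rows of $\{0,\dots,h-1\}^2$, joining them at alternate ends, and then goes straight up. Then $q$ has order $n^2/b^2$.

In both cases $q\ge\log n$, and only consecutive boxes are adjacent along a side. A path within the tube from its first box to height $n$ therefore meets at least $q$ boxes.

The lower tube is the rotation of the upper tube by $180^\circ$ about $o_j$. All $2(D-1)$ tubes are disjoint and avoid the left and right sides of the rectangle.

*Step 2: exact balance.* Generate the dual of a uniform spanning tree $U$ of $G$ by Wilson's algorithm, with the perimeter of the rectangle as the root. Start with the walks from the points $o_j\pm(0,1)$. If each stays in its own tube until it reaches the perimeter, they do not interact. By (F5), each does so with probability $p\ge n^{-C}e^{-Cq}$.

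For a path oriented from its lower endpoint to its upper endpoint, let $\alpha=\int(x-x_j)\,dy$. For a self-avoiding path in a tube, $\alpha$ is an integer of absolute value at most $n^3$. Let $p_t$ be the probability that the upper walk stays in its tube and its loop erasure has $\alpha=t$. By rotation, the lower walk stays in its tube and gives $\alpha=-t$ with the same probability. Both walks therefore stay in their tubes and give values that cancel with probability

$$
\sum_tp_t^2\ge\frac{p^2}{2n^3+1}.
$$

Next, require the walk from each $o_j$ to step upward, which has probability $1/4$. The two branches and the two vertical edges at $o_j$ now form a path from the bottom of the rectangle to the top. Exactly one edge of this path is missing from $U^*$, so the path is the cut obtained by deleting one edge of $U$. By Green's formula, exactly $x_jn$ cells lie to its left.

These $D-1$ paths are disjoint. With probability at least $n^{-C}e^{-Cq}\ge e^{-C_1q}$, the tree $U$ thus induces an exactly balanced plan whose boundary consists of them.

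*Step 3: the lengths.* Couple $U^*\subset\mathcal U$ by (F2). Each branch is then a path $\gamma(x,y)$, with at most $n^C$ choices of endpoints. Choose an integer $K$ so large that $n^Ce^{-Kq}\le\frac12e^{-C_1q}$.

For (8), apply Theorem 4.3 with $k=Kq$ and with $A$ equal to a tube, which has $(q+1)b^2$ points. For (9), apply Lemma A.2. Outside an event of probability $\frac12e^{-C_1q}$, the plan from Step 2 has $\ell\le Cqb^{5/4}$ in the first case and $\ell\ge cqb^{5/4}$ in the second. Inequality (6) completes the proof. ∎

*Proof of Theorem 3.1.* We treat the two sides separately.

*Case 1: $\rho=1-\varepsilon$.* Here $\varepsilon n^{5/4}=\kappa^{5/8}$ and $\kappa/\varepsilon=\kappa^{3/8}n^{5/4}$. Lemma A.6 gives

$$
\mu\,2^{\varepsilon(\ell-D)}\le\mu^\rho\le\mu\,4^{\varepsilon\ell}.
$$

Apply (9) with $b=\lceil K\varepsilon^{-4/5}\rceil$, where $K$ is a large constant. This is allowed once $\kappa/\log n$ is large enough, and it gives

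$$
\log Z(\rho)\ge(cK^{-3/4}-CK^{-2})\kappa-D\ge c_1\kappa.
$$

By (7), plans with $\ell<\eta\kappa/\varepsilon$ contribute at most $n^C4^{\eta\kappa}$ to $Z(\rho)$. For a small constant $\eta$, their probability is at most $e^{-c\kappa}$.

By (7) and Lemma A.5, plans in $\Omega_{k+1}\setminus\Omega_k$ contribute at most

$$
n^C\exp(-k+C\kappa^{5/8}k^{3/8}).
$$

For a large constant $B$ and $k\ge B\kappa$, this is at most $n^Ce^{-k/2}$. Summing over $k$ shows that the plan lies in $\Omega_{\lceil B\kappa\rceil}$ except with probability $e^{-\kappa}$. Such a plan has $\ell\le C\kappa^{3/8}n^{5/4}=C\kappa/\varepsilon$.

*Case 2: $\rho=1+\varepsilon$.* Here $\kappa/\varepsilon=\kappa^{-1/4}n^{5/4}$, and

$$
\mu\,4^{-\varepsilon\ell}\le\mu^\rho\le\mu\min(1,2^{D-\varepsilon\ell}).
$$

Apply (8) with $b=\min(\lceil\varepsilon^{-4/5}\rceil,\lfloor cn/\log n\rfloor)$. Then $n/b\le\kappa+C\log n$ and $\varepsilon nb^{1/4}\le2\kappa$. Hence, with no assumption on $\kappa$,

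$$
Z(\rho)\ge n^{-C}e^{-C\kappa}. \tag{10}
$$

By (7), plans outside $\Omega_{\lceil B\kappa\rceil}$ contribute at most $n^Ce^{-B\kappa}$ to $Z(\rho)$, and plans with $\ell>B\kappa/\varepsilon$ contribute at most $n^C2^{D-B\kappa}$. For $\kappa\ge\log n$ and a constant $B$ depending only on $S$, it follows that

$$
\pi_\rho(\mathcal G)\ge1-e^{-\kappa},\qquad\mathcal G=\{\xi\in\Omega_{\lceil B\kappa\rceil}:\ell(\xi)\le B\kappa^{-1/4}n^{5/4}\}. \tag{11}
$$

By Lemma A.5, every plan in $\mathcal G$ also has $\ell\ge c\kappa^{-1/4}n^{5/4}$. ∎

### A.5 Lower Bounds for Samplers

*Proof of Theorem 3.3.* If $\kappa\le C\log V$, the claim follows from $T\ge1$. Otherwise, the set in Theorem 3.1 has target probability at least $1-V^{-2}$. The sampler must return a plan in this set with probability at least $V^{-1}-V^{-2}>V^{-2}$. Some plan therefore satisfies the bounds of both Theorem 3.1 and Theorem 3.2.

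For $\rho<1$, this gives $c\kappa^{3/8}\le m\{\log(VT)\}^{3/8}$. For $\rho>1$, it gives $\{m\log(VT)\}^{-1/4}\le C\kappa^{-1/4}$. Rearranging proves the theorem. ∎

*Proof of Theorem 4.2.* A history never has more than $D$ regions, so its last step is a split. If $D=2$, this step splits $G$ itself. Every sampler is then a $(T,1)$-sampler, and Theorem 3.3 applies.

For the second setting, we may assume $\kappa\ge C\log V$. We claim that, for $a\ge a_0$, any two adjacent districts of a plan $\xi\in\mathcal G$ share a boundary path from the bottom of the rectangle to the top.

Take a tree that induces $\xi$. The boundary $\Gamma(\xi)$ is the union of the $D-1$ cuts of $G$ obtained by deleting a single tree edge between districts. Each cut is a lattice path or cycle, so $\Gamma(\xi)$ has at most $D-1$ components. By (11) and Lemma A.5(1), each component has diameter at most $\Lambda n$, where $\Lambda$ depends only on $S$.

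It follows that at most $D\Lambda n$ columns of cells meet more than one district. Choose $a_0>2SD\Lambda$. Each district has at least $an^2/(2S)>D\Lambda n^2$ cells, so it contains a full column.

Choose one full column in each district, and order the districts by these columns. Only consecutive districts can be adjacent, and all consecutive districts are adjacent because $G$ is connected. The common boundary of two adjacent districts is therefore a cut of $G$ into two connected parts, and so is itself connected. It separates two full columns, so it crosses every row. This proves the claim.

Put $k=\lceil\log(32TV^4)\rceil$. As in the previous proof, with positive probability the sampler returns a plan in $\mathcal G$ while all of its trees are $k$-regular. The last split creates the entire common boundary of two adjacent districts. By the claim, its at most $D+2$ arcs contain a path whose endpoints are at least $n$ apart. Breaking this path at the endpoints of those arcs, and using (5) and convexity, gives

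$$
ck^{-1/4}n^{5/4}\le\ell\le B\kappa^{-1/4}n^{5/4}.
$$

Hence $k\ge c\kappa$, as required. ∎

### A.6 The Upper Bound for gSMC

We first recall the algorithm. Extend $\mu$ to partial plans by the same formula. The stage-$r$ target is $\nu_r=\mu^\rho/Z_r$ on the balanced $r$-region plans allowed by the schedule. Thus $Z_1=1$ and $\nu_D=\pi_\rho$.

Suppose that an allowed plan $y$ arises from $x$ by splitting $H$ into $H_1$ and $H_2$ across $L$ edges. Put $R=\tau(H_1)\tau(H_2)/\tau(H)$. The forward kernel and optimal weights of O'Sullivan et al. (2026, Sections 3.2 and 3.3) are

$$
M_r(y\mid x)=\frac{\varphi(H\mid x)\,R\,L}{\mathcal K_r},\qquad w_r(y)=\frac{\mu(y)^\rho}{\sum_{x'}\mu(x')^\rho M_r(y\mid x')}.
$$

Here $\varphi$ is the multidistrict selection probability, and $x'$ ranges over the support of $\nu_{r-1}$. The denominator is positive, because merging a multidistrict with a neighbor, or any two adjacent districts when $r=D$, gives an allowed parent. We set $w_r=0$ on rejected proposals.

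At stage $r$, the algorithm repeatedly picks a parent from the weighted empirical measure $\hat\nu_{r-1}$ and proposes a split, until $N$ proposals have been accepted. Each attempt draws one tree. If a stage never ends, we set its empirical measure and all later ones to zero.

*Proof of Theorem 3.4.* We first show that, for some $\Lambda=V^Ce^{C\kappa}\ge V$,

$$
\sup_{r,x}\sum_yM_r(y\mid x)w_r(y)^2\le\Lambda^2,\qquad Z_D\ge1/\Lambda. \tag{12}
$$

Keeping only the actual parent in the denominator of $w_r$ gives $w_r(y)\le S^2VR^{\rho-1}$. For $\rho\ge1$, this is at most $S^2V$. For $\rho<1$, Lemma A.6 bounds it by $V^C4^{\varepsilon L}$. A $k$-regular tree gives $L\le Ck^{3/8}n^{5/4}$, by Lemma A.4 and (5). By Lemma A.3, the second moment is therefore at most

$$
V^C\sum_{k\ge1}\exp(-k+C\kappa^{5/8}k^{3/8})\le V^Ce^{C\kappa}.
$$

The bound on $Z_D$ is (10) when $\rho>1$. When $\rho\le1$, we have $Z_D\ge\mu(\Omega)\ge n^{-C}$, by (8) with $b=\lfloor cn/\log n\rfloor$. This proves (12).

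For a function $h$ with $|h|\le1$, define

$$
Q_rh(x)=\sum_yM_r(y\mid x)w_r(y)h(y).
$$

Then $|Q_rh|\le\Lambda$ and $\nu_{r-1}(Q_rh)=z_r\nu_r(h)$, where $z_r=Z_r/Z_{r-1}$. Each $z_r$ is at most $\Lambda$, and their product is at least $1/\Lambda$. Hence each $z_r$ is at least $\Lambda^{-D}$.

Let $p_r$ be the conditional probability, given the earlier stages, that an attempt at stage $r$ is accepted. The accepted plans $y_1,\dots,y_N$ are conditionally independent and identically distributed. Put

$$
X_r(h)=\frac{p_r}N\sum_{i=1}^Nw_r(y_i)h(y_i),
$$

with $X_r=0$ if the stage is not completed. Its conditional mean is $\hat\nu_{r-1}(Q_rh)$, and by (12) its conditional variance is at most $\Lambda^2/N$. Writing $e_r=\sup_{|h|\le1}\mathbb E|\hat\nu_r(h)-\nu_r(h)|$, we get

$$
\mathbb E|X_r(h)-z_r\nu_r(h)|\le\Lambda(N^{-1/2}+e_{r-1}).
$$

Since $X_r(h)=\hat\nu_r(h)X_r(1)$, we also have

$$
z_r|\hat\nu_r(h)-\nu_r(h)|\le|X_r(1)-z_r|+|X_r(h)-z_r\nu_r(h)|.
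$$

Thus $e_r\le2\Lambda^{D+1}(N^{-1/2}+e_{r-1})$. As $e_1=0$,

$$
e_r\le(4\Lambda^{D+1})^DN^{-1/2}\qquad(1\le r\le D). \tag{13}
$$

Without a limit on the number of draws, the error of the output is at most $e_D$.

It remains to count the draws. By Cauchy–Schwarz and (12), $p_r\ge\hat\nu_{r-1}(Q_r1)^2/\Lambda^2$. By Markov's inequality, $\hat\nu_{r-1}(Q_r1)\ge z_r/2$ except with probability $2\Lambda^{D+1}e_{r-1}$. On that event, stage $r$ has conditional expected length at most $4N\Lambda^{2D+2}$.

Take $N=\lceil\Lambda^C\rceil$. By (13), for a large enough constant $C$, the quantity $e_D$ and these exceptional probabilities sum to at most $1/(2V)$. By Markov's inequality again, stopping after $8DVN\Lambda^{2D+2}$ draws adds at most $1/(2V)$ to the error. This budget is at most $V^Ce^{C\kappa}$. ∎
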